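# The Admissible Overshoot of a Double Projection-type Method for Cocoercive Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double projection method of Kanzow and Shehu may start its line search with a stepsize $s>1$. Its trial points can then leave the feasible set, and its convergence proof does not apply. We study this case for $1/L$-cocoercive operators defined on the whole Hilbert space. Strong convergence to the solution nearest to the starting point is guaranteed, for all admissible parameter sequences, up to a threshold for $L$ of exact order $\sqrt s/(s-1)^2$. The constants depend only on a line search parameter. Thus the decisive quantity for large $s$ is $s^{3/2}L$, not $sL$. For operators that are only monotone and Lipschitz continuous, no positive bound on $L$ gives this guarantee for any $s>1$. A further result for well-conditioned strongly convex problems covers the optimal control experiments that were carried out with $s=50$.

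## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. The variational inequality $\mathrm{VI}(A,C)$ asks for a point $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

Its solution set SOL is the set of zeros of the residual

$$r(x):=x-P_C(x-Ax). \tag{2}$$

Korpelevich's extragradient method [11] evaluates $A$ at an auxiliary point and uses this value in a second projected step. Iusem and Svaiter [8] find the auxiliary point by backtracking along a feasible segment, which requires neither a Lipschitz constant nor further projections. Searches of this kind also appear in [13] and, in infinite dimensions, in [2, 7]. Feasibility of the auxiliary point $y$ matters because it ensures that the half-space $\{x:\langle Ay,x-y\rangle\le0\}$ contains SOL.

Kanzow and Shehu [9] combine this search with Halpern's anchoring [4] and a relaxation step, in order to obtain strong convergence to $P_{\mathrm{SOL}}x_1$. Their method has an unusual feature: the search over the points $x-\eta r(x)$ starts at an arbitrary value $\eta=s>0$. They note that stepsizes larger than one can speed up the method, and their optimal control experiments use $s=50$. For $\eta>1$, however, the trial point lies beyond the projection and need not belong to $C$. The proof of [9, Thm. 4.3] uses its feasibility through [9, Rem. 3.4 (a) and Prop. 4.1], so it covers only $s\le1$. This raises the question of how far the search may overshoot.

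Related results suggest that a bound on $sL$ should be enough, where $L$ is the Lipschitz constant. Without constraints, long trial steps can even be beneficial [5]. Anchored projected steps converge for $1/L$-cocoercive operators with any constant stepsize below $2/L$ [6]. Malitsky's reflected gradient method [12] evaluates $A$ at infeasible points and converges weakly for stepsizes of order $1/L$. Long steps along a residual are also allowed in [3], subject to a safeguard. None of these results applies to the method of [9] with $s>1$, and we know of no earlier analysis of this case.

We show that no bound on $sL$ suffices, and we determine the correct condition up to constants. Fix the line search parameters $\gamma,\sigma\in(0,1)$. For $s>1$, let $L^*(s)$ be the supremum of all $L>0$ with the following property: for every solvable $\mathrm{VI}(A,C)$ with a $1/L$-cocoercive operator $A:H\to H$, every $x_1\in C$, and all admissible parameter sequences, the method either stops at a solution or converges strongly to $P_{\mathrm{SOL}}x_1$. Our main result is

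$$\frac{\sigma}{45}\,\frac{\sqrt s}{(s-1)^2}\ \le\ L^*(s)\ \le\ c^*\,\frac{\sqrt s}{(s-1)^2}\qquad\forall s>1, \tag{3}$$

with an absolute constant $c^*$.

The usual Fejér argument cannot prove the lower bound. Within the safe range, one step can multiply the distance to the solution by a factor of order $\sqrt s$. We therefore add a Moreau envelope of the linear function $\langle Az,\cdot-z\rangle$ on $C$ to the squared distance from a solution $z$. The linear function itself occurs in the Lyapunov function of [12]. Smoothing it makes it compatible with anchoring.

The upper bound comes from two examples. For large $s$ and constant relaxation, the method oscillates on a strongly convex quadratic program over a triangle. For every $s>1$ and sufficiently small anchoring parameters, it stays away from the solutions of a cocoercive problem in $\mathbb R^3$. A third example shows that cocoercivity cannot be replaced by monotonicity and Lipschitz continuity: for every $s>1$ and $L>0$, the method with standard parameters can converge to the wrong solution.

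Section 2 collects the tools, and Section 3 states the method. Convergence is proved in Section 4, including a case that covers the optimal control experiments of [9]. Section 5 contains the counterexamples, and Section 6 some final remarks.

## 2 Preliminaries

We begin with the classes of operators used below.

**Definition 2.1.** *Let $X\subseteq H$ and $L>0$. A mapping $A:X\to H$ is*

*(a)* monotone *if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in X$;*

*(b)* $1/L$-cocoercive *if $\|Ax-Ay\|^2\le L\langle Ax-Ay,x-y\rangle$ for all $x,y\in X$.*

A $1/L$-cocoercive mapping is monotone and $L$-Lipschitz continuous. The projection $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cx$ if and only if

$$\langle x-p,u-p\rangle\le0\quad\forall u\in C. \tag{4}$$

The next lemma lists standard facts. For (a) and (b), see [1]. Part (c) is Kirszbraun's theorem [10] applied to the nonexpansive mapping $I-\frac2LA$.

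**Lemma 2.2.** *(a) If $A:H\to H$ is continuous and monotone, then SOL is closed and convex. A point $z\in C$ belongs to SOL if and only if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$.*

*(b) If $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then $\nabla f$ is $1/L$-cocoercive and $f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\frac L2\|v-w\|^2$. If $f$ is also $\mu$-strongly convex, then $\nabla f-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz continuous.*

*(c) A $1/L$-cocoercive mapping on a subset of $\mathbb R^d$ has a $1/L$-cocoercive extension to $\mathbb R^d$.*

For $a\in H$ and $z\in C$, put

$$\varphi(x):=\langle a,x-z\rangle,\qquad M(x):=\min_{u\in C}\Big\{\varphi(u)+\tfrac12\|u-x\|^2\Big\}. \tag{5}$$

The minimum is attained at $P_C(x-a)$. The Moreau envelope $M$ is convex and differentiable with $\nabla M(x)=x-P_C(x-a)$, see [1, Ch. 12]. We need to know how $M$ changes under a perturbed projected step of arbitrary length.

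**Lemma 2.3.** *Let $w,e\in H$, $\lambda>0$, and $v:=P_C(w-\lambda(a+e))$. Then*

$$M(v)\le M(w)-\frac{\lambda}{2(1+2\lambda)}\|\nabla M(w)\|^2+\frac\lambda2\|e\|^2 .$$

*Proof.* Let $\bar r:=\nabla M(w)$, $\bar p:=w-\bar r\in C$, and $q:=(v-\bar p)/(1+\lambda)$. Inequality (4) for the projection $v$, tested with $\bar p$, gives

$$\lambda\langle a,q\rangle\le\langle\bar r-\lambda e,q\rangle-(1+\lambda)\|q\|^2 .$$

The point $\bar p+\lambda q=v-q$ lies between $\bar p$ and $v$, hence in $C$. Using it in the definition of $M(v)$, we get

$$M(v)\le\varphi(\bar p)+\langle\bar r-\lambda e,q\rangle-\frac{1+2\lambda}2\|q\|^2\le\varphi(\bar p)+\frac{\|\bar r-\lambda e\|^2}{2(1+2\lambda)} .$$

The claim follows from $\varphi(\bar p)=M(w)-\frac12\|\bar r\|^2$ and $\|\bar r-\lambda e\|^2\le(1+\lambda)(\|\bar r\|^2+\lambda\|e\|^2)$. $\square$

## 3 Projection-type Method

This section states the method of [9] and its elementary properties. Since trial points may be infeasible, the operator has to be defined outside $C$.

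**Assumption 3.1.** The set $C\subseteq H$ is nonempty, closed, and convex. The operator $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $\mathrm{SOL}\ne\emptyset$.

We call the parameter sequences *admissible* if they satisfy the following conditions from [9].

**Assumption 3.2.**

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.

(b) $\beta_n>0$ and $\sup_n\beta_n<1$.

(c) $\alpha_n/\beta_n\to0$.

**Algorithm 3.3.** *(Kanzow and Shehu [9])*

(S.0) *Take admissible sequences $\{\alpha_n\},\{\beta_n\}$, numbers $\gamma,\sigma\in(0,1)$ and $s>0$, and $x_1\in C$. Put $n:=1$.*

(S.1) *Put $w_n:=(1-\alpha_n)x_n+\alpha_nx_1$ and $r_n:=r(w_n)$. Stop if $r_n=0$.*

(S.2) *Let $\eta_n$ be the largest $\eta\in\{s,s\gamma,s\gamma^2,\dots\}$ with*
$$\langle A(w_n-\eta r_n),r_n\rangle\ge\frac\sigma2\|r_n\|^2 .$$
*Put $y_n:=w_n-\eta_nr_n$ and $g_n:=Ay_n$.*

(S.3) *Put*
$$\lambda_n:=\eta_n\frac{\langle g_n,r_n\rangle}{\|g_n\|^2},\qquad v_n:=P_C(w_n-\lambda_ng_n),\qquad x_{n+1}:=(1-\beta_n)w_n+\beta_nv_n .$$

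(S.4) *Increase $n$ by one and return to (S.1).*

**Remark 3.4.** (a) The points $x_n,w_n,v_n$ and $p_n:=w_n-r_n$ lie in $C$. The same is guaranteed for $y_n=p_n-(\eta_n-1)r_n$ only when $\eta_n\le1$.

(b) If the method stops, then $w_n\in\mathrm{SOL}$. As in [9], convergence statements refer to runs that do not stop. We omit the index $n$ when discussing a single iteration. $\Diamond$

The following lemma shows that the method is well-defined and bounds its stepsizes.

**Lemma 3.5.** *Under Assumption 3.1, step (S.2) terminates with $\eta\ge\eta_0:=\min\{s,\gamma/(2L)\}$, and $\lambda>0$. If $\theta:=1-sL\ge\sigma/2$, then*

$$\eta=s,\qquad\langle g,r\rangle\ge\theta\|r\|^2,\qquad\lambda\le s/\theta .$$

*Proof.* Since $w\in C$, (4) gives $\langle Aw,r\rangle\ge\|r\|^2$. Hence $\langle A(w-tr),r\rangle\ge(1-tL)\|r\|^2$ for $t\ge0$. This proves everything except the last bound. That bound follows from $\|g\|\ge\langle g,r\rangle/\|r\|$, which gives $\lambda\le s\|r\|^2/\langle g,r\rangle$. $\square$

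## 4 Convergence Analysis

We prove strong convergence in three situations. The first two yield the lower bound in (3). The third is tailored to the experiments in [9].

**Assumption 4.1.** We have $s>1$, and one of the following conditions holds.

(a) $A$ is $1/L$-cocoercive, $s<2$, and $L(s-1)^2<\sigma(2-s)$.

(b) $A$ is $1/L$-cocoercive and $s^{3/2}L\le1/5$.

(c) $A=\nabla f$ for a $\mu$-strongly convex function $f$ with $\mu>0$, and
$$s\ge36,\qquad\sigma\le\tfrac23,\qquad sL\le\tfrac23,\qquad s^{3/2}(L-\mu)\le1 .$$

Let $z:=P_{\mathrm{SOL}}x_1$ and $a:=Az$, and define $\varphi$ and $M$ by (5). Then $\varphi\ge0$ on $C$, so $M\ge0$ and $M(z)=0$. Our merit function is

$$E(x):=\begin{cases}\|x-z\|^2&\text{in case (a)},\\[2pt] \|x-z\|^2+\frac2LM(x)&\text{in case (b)},\\[2pt] f(x)-f(z)&\text{in case (c)}.\end{cases}$$

In each case, $E$ is convex with a Lipschitz gradient and $E(z)=0$. On $C$, it is bounded below by a positive multiple of $\|x-z\|^2$.

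**Proposition 4.2.** *Let Assumptions 3.1 and 4.1 hold. Then there is a constant $c>0$ such that*

$$E(v_n)\le E(w_n)-c\lambda_n\|r_n\|^2\quad\forall n.$$

*Proof.* Put $e:=g-a$. Cocoercivity gives $\langle e,y-z\rangle\ge\|e\|^2/L$.

*Case (a).* Since $\lambda\|g\|^2=\eta\langle g,r\rangle$ and $w=y+\eta r$, we have

$$\|v-z\|^2\le\|w-\lambda g-z\|^2\le\|w-z\|^2-\lambda\Big[\eta\langle g,r\rangle+\tfrac2L\|e\|^2+2\varphi(y)\Big].$$

If $\eta\le1$, then $\varphi(y)\ge0$, and the bracket is at least $\frac12\eta_0\sigma\|r\|^2$. If $\eta>1$, then $\varphi(p)\ge0$ implies $\varphi(y)\ge-(\eta-1)\langle g-e,r\rangle$. The bracket is then at least

$$(2-\eta)\langle g,r\rangle+\tfrac2L\|e\|^2-2(\eta-1)\|e\|\|r\|\ge\tfrac12\big[\sigma(2-s)-L(s-1)^2\big]\|r\|^2 .$$

*Case (b).* Put $t:=s/(1-sL)$. Since $sL\le1/5$, we have $1\le t\le5s/4$. By Lemma 3.5 and the assumption,

$$\eta=s,\qquad\lambda\le t,\qquad tL\le\tfrac14,\qquad t^3L^2\le\tfrac5{64}. \tag{6}$$

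Let $\bar r:=\nabla M(w)$. Nonexpansiveness of $P_C$ gives $\|r-\bar r\|\le\|Aw-a\|\le\|e\|+sL\|r\|$. Therefore

$$s\|r\|\le t(\|\bar r\|+\|e\|). \tag{7}$$

By (4),

$$\|v-z\|^2\le\|w-z\|^2-\|w-v\|^2-2\lambda\langle g,v-z\rangle,$$

and the last inner product satisfies

$$\langle g,v-z\rangle=\varphi(v)+\langle e,y-z\rangle+\langle e,v-y\rangle\ge\tfrac1L\|e\|^2-\|e\|\big(\|w-v\|+s\|r\|\big).$$

Using (7) and $2\lambda\|e\|\|w-v\|-\|w-v\|^2\le\lambda t\|e\|^2$, we obtain

$$\|v-z\|^2\le\|w-z\|^2+\lambda\Big[\big(3t-\tfrac2L\big)\|e\|^2+2t\|e\|\|\bar r\|\Big].$$

Add $2/L$ times the inequality of Lemma 2.3. Since $1+2\lambda\le3t$ and $3tL\le3/4$, the result is

$$E(v)\le E(w)-\frac\lambda L\Big[\frac14\|e\|^2-2tL\|e\|\|\bar r\|+\frac1{3t}\|\bar r\|^2\Big].$$

The quadratic form in brackets is positive definite if $t^3L^2<1/12$, and this holds by (6). By (7), the form dominates a positive multiple of $\|r\|^2$.

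*Case (c).* Put $m:=(L+\mu)/2$, $b:=(L-\mu)/2$, and $d:=w-v$. Lemma 3.5 applies with $\theta\ge1/3$, and $sb\le1/(2\sqrt s)\le1/12$. Lemma 2.2 (b) gives

$$\|Aw-g-sm\,r\|\le sb\|r\|. \tag{8}$$

For $\tau\in[0,1]$, the point $w-\tau r$ belongs to $C$. Hence (4) yields

$$\langle Aw,r-d\rangle\ge\langle r,r-d\rangle,\qquad\langle g,d-\tau r\rangle\ge\tfrac1\lambda\langle d,d-\tau r\rangle. \tag{9}$$

Adding these inequalities for $\tau=1$ and using (8), we find

$$D\langle r,d\rangle\ge Z,\qquad\text{where}\quad D:=1-sm+\tfrac1\lambda>0,\quad Z:=\theta\|r\|^2+\tfrac1\lambda\|d\|^2-sb\|r\|\|d\|. \tag{10}$$

The second inequality in (9), together with (8), also gives

$$\langle Aw,d\rangle\ge\tau\theta\|r\|^2+\tfrac1\lambda\|d\|^2+\big(sm-\tfrac\tau\lambda\big)\langle r,d\rangle-sb\|r\|\|d\|. \tag{11}$$

We combine this with $f(w)-f(v)\ge\langle Aw,d\rangle-\frac L2\|d\|^2$.

If $\lambda sm<1$, take $\tau=\lambda sm$. Then $\lambda L\le2\lambda m\le1$, and $b\le m$ gives

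$$f(w)-f(v)\ge\lambda sm\theta\|r\|^2+\frac{\|d\|^2}{2\lambda}-sb\|r\|\|d\|\ge\lambda sm\Big(\frac13-\frac1{24}\Big)\|r\|^2 .$$

If $\lambda sm\ge1$, take $\tau=1$. Then $D\le1$, and (10) and (11) give $\langle Aw,d\rangle\ge Z/D$. The coefficient of $\|d\|^2$ in $Z-\frac{DL}2\|d\|^2$ is

$$\frac{1-L/2}\lambda-\frac L2(\theta+sb)\ge\frac\theta s\Big[1-\frac L2-\frac{sL}2\Big(1+\frac{sb}\theta\Big)\Big]\ge\frac1{3s}\Big[1-\frac1{108}-\frac5{12}\Big]=\frac{31}{162s}.$$

Consequently,

$$D\big(f(w)-f(v)\big)\ge\frac{\|r\|^2}3-\frac{\|r\|\|d\|}{2\sqrt s}+\frac{31\|d\|^2}{162s}\ge\frac5{744}\|r\|^2 .$$

Since $D\le1$ and $\lambda\le3s$, the claim follows. $\square$

It remains to account for anchoring and relaxation.

**Theorem 4.3.** *Under Assumptions 3.1, 3.2, and 4.1, the iterates $x_n$ of Algorithm 3.3 converge strongly to $z=P_{\mathrm{SOL}}x_1$.*

*Proof.* The proof has three steps.

*Step 1: Two recursive inequalities.* Convexity of $E$ and Proposition 4.2 give $E(x_{n+1})\le E(w_n)-c\beta_n\lambda_n\|r_n\|^2$. By induction, $E(x_n)$ and $E(w_n)$ are at most $E(x_1)$. Thus $\{w_n\}$ is bounded, and so are $\{Aw_n\}$, $\{p_n\}$, and $\{g_n\}$. Since $\lambda_n\ge\eta_0\sigma\|r_n\|^2/(2\|g_n\|^2)$, there is $c'>0$ with

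$$E(x_{n+1})\le E(w_n)-c'\beta_n\|r_n\|^4. \tag{12}$$

The sequence $B_n:=\langle\nabla E(w_n),x_1-z\rangle$ is bounded. From $w_n-\alpha_n(x_1-z)=(1-\alpha_n)x_n+\alpha_nz$ and convexity, we get

$$E(w_n)\le E\big((1-\alpha_n)x_n+\alpha_nz\big)+\alpha_nB_n\le(1-\alpha_n)E(x_n)+\alpha_nB_n. \tag{13}$$

*Step 2: Along every subsequence with $r_n\to0$, we have $\limsup\min\{B_n,E(w_n)\}\le0$.* All limits in this step refer to such a subsequence. For $x\in C$, monotonicity and (4) give

$$\langle Ax,w_n-x\rangle\le\langle Aw_n,w_n-x\rangle\le\langle r_n,Aw_n+p_n-x\rangle\to0. \tag{14}$$

By Lemma 2.2 (a), every weak cluster point of the subsequence is a solution. Hence $\limsup\langle w_n-z,x_1-z\rangle\le0$ by the definition of $z$. This settles case (a).

Taking $x=z$ in (14) and using $\varphi(w_n)\ge0$, we also obtain $\langle Aw_n-a,w_n-z\rangle\to0$. In case (b), it follows that $Aw_n\to a$. Thus $\|\nabla M(w_n)\|\le\|r_n\|+\|Aw_n-a\|\to0$, and $\limsup B_n\le0$. In case (c), it follows that $w_n\to z$ and $E(w_n)\to0$.

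*Step 3: Conclusion.* Let $\varepsilon>0$. By Step 2, there is $\delta>0$ such that $\|r_n\|<\delta$ implies $\min\{B_n,E(w_n)\}\le\varepsilon$. If $\|r_n\|\ge\delta$ and $n$ is large, then $\alpha_nB_n\le c'\beta_n\|r_n\|^4$ by Assumption 3.2 (c). In both cases, (12) and (13) yield

$$E(x_{n+1})\le\max\{\varepsilon,\,(1-\alpha_n)E(x_n)+\alpha_n\varepsilon\}.$$

Therefore $(E(x_{n+1})-\varepsilon)_+\le(1-\alpha_n)(E(x_n)-\varepsilon)_+$ for all large $n$. Since $\sum\alpha_n=\infty$, we get $\limsup E(x_n)\le\varepsilon$. Hence $E(x_n)\to0$ and $x_n\to z$. $\square$

**Remark 4.4.** (a) In case (b), the distance to $z$ can increase substantially. Let $C=\mathbb R\times[0,\infty)$ and

$$Ax=(0,1)+\ell Qx,\qquad Q:=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\ell:=\frac{s^{-3/2}}{15}.$$

Then $L=3\ell$ and $z=0$. For $w=(0,1)$, we have $r=(\ell,1)$. As $s\to\infty$, we find $g=(-s\ell(1+o(1)),1+o(1))$ and $\lambda=s(1+o(1))$. Thus $\|v-z\|=(1+o(1))\sqrt s/15$, whereas $\|w-z\|=1$.

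(b) The two discretized control problems in [9, Sec. 5] are quadratic programs with Hessian $10^{-2}I+\Delta_h^{-2}$. Here $-\Delta_h$ is the five-point approximation of the negative Laplacian with $h=1/129$. Its smallest eigenvalue is $8h^{-2}\sin^2(\pi h/2)>19.7$, so we may take $\mu=0.01$ and $L=0.0126$. With $s=50$ and $\sigma=10^{-4}$, we have $sL=0.63$ and $s^{3/2}(L-\mu)<0.92$. Assumption 4.1 (c) holds, and Theorem 4.3 proves convergence for these experiments. $\Diamond$

## 5 Counterexamples

In all examples of this section, the first trial stepsize $s$ is accepted in every iteration. The statements hold for all $\gamma,\sigma\in(0,1)$.

We first show that the exponent $3/2$ is sharp, even for quadratic programs in the plane.

**Proposition 5.1.** *Let $\beta_n\equiv\beta\in(0,1)$, and let $\{\alpha_n\}$ satisfy Assumption 3.2 (a). There are constants $c_0,s_0$, depending only on $\beta$ and $\max_n\alpha_n$, with the following property. For every $s\ge s_0$, there are a triangle $C\subset\mathbb R^2$, a point $x_1\in C$, and a strongly convex quadratic function whose gradient $A$ has Lipschitz constant $L=c_0s^{-3/2}$, such that $\{x_n\}$ does not converge and stays bounded away from the solution.*

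*Proof.* *Step 1: A scalar orbit.* Put $t_1:=1/2$ and

$$\tau_n:=(1-\alpha_n)t_n+\frac{\alpha_n}2,\qquad t_{n+1}:=\begin{cases}(1-\beta)\tau_n+\beta,&n\text{ odd},\\(1-\beta)\tau_n,&n\text{ even}.\end{cases}$$

Then $t_{n+1}-\frac12=(1-\beta)(1-\alpha_n)(t_n-\frac12)+(-1)^{n+1}\frac\beta2$. By induction,

$$(-1)^n\big(t_n-\tfrac12\big)\in\big[\tfrac{\beta^2}2,\tfrac\beta2\big]\quad\forall n\ge2. \tag{15}$$

Let $\kappa:=(1-\beta)/2$ and $\omega:=(1-\max_n\alpha_n)\beta^2/4$. It follows that

$$\tau_n\in J_1:=[\kappa,\tfrac12]\ \text{ for odd }n,\qquad\tau_n\in J_0:=[\tfrac12+2\omega,1-\kappa]\ \text{ for even }n .$$

*Step 2: The problem.* Put $c:=2/(\omega\kappa^2)$. Let $C$ have the vertices

$$O:=(0,0),\qquad V:=\big(\sqrt s,\ c(\tfrac12-\omega)\big),\qquad U:=\kappa V-(0,1-\kappa).$$

With $Q$ from Remark 4.4, define $Ax:=(0,1)+cs^{-3/2}Qx$, so that $L=3cs^{-3/2}$. Both $U$ and $V$ have positive second coordinates, so $O$ is the unique solution. Since $sL\to0$ as $s\to\infty$, Lemma 3.5 gives $\eta=s$ for large $s$.

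*Step 3: One iteration from $w=tV$.* The following limits refer to $s\to\infty$ and are uniform in $t\in[\kappa,1-\kappa]$. We have $Aw=(0,1)+O(1/s)$. The point $p':=w-(0,1-t)$ lies on the edge $UV$, whose outer unit normal $\nu$ tends to $(0,-1)$. Hence $w-Aw=p'+t\nu+o(1)$. Since $P_C(p'+t\nu)=p'$, we obtain

$$r=(0,1-t)+o(1).$$

The coordinates of $g=Aw-cs^{-1/2}Qr$ therefore satisfy $\sqrt s\,g^{(1)}\to-c(1-t)$ and $g^{(2)}\to1$. With $\Theta(t):=c(t-\frac12-\omega)$, this gives

$$\frac\lambda s\to1-t\ge\kappa,\qquad\langle g,V\rangle\to\Theta(t),\qquad\langle g,U\rangle\to\kappa\Theta(t)-(1-\kappa). \tag{16}$$

By (4), a vertex $X$ equals $P_C(w-\lambda g)$ if the other two vertices $X'$ satisfy

$$\lambda\langle g,X'-X\rangle\ge\langle w-X,X'-X\rangle. \tag{17}$$

The right-hand side is at most $(\operatorname{diam}C)^2=s+O(1)$.

Take $X=V$ for $t\in J_1$, where $\Theta\le-c\omega$, and $X=O$ for $t\in J_0$, where $\Theta\ge c\omega$. In both cases, (16) shows that the limit of $\langle g,X'-X\rangle$ is at least $\kappa c\omega-1=2/\kappa-1$. The left-hand side of (17) is thus at least $(2-\kappa-o(1))s$. For large $s$, we conclude that $v=V$ on $J_1$ and $v=O$ on $J_0$.

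Starting from $x_1:=V/2$, induction now gives $x_n=t_nV$ and $w_n=\tau_nV$. The assertion follows from (15), with $c_0=3c$. $\square$

The second example works for every $s>1$ and gives the correct order as $s\downarrow1$.

**Proposition 5.2.** *Let $s>1$ and $L:=6048\,s^3/(s-1)^2$. There are a compact convex set $C\subset\mathbb R^3$, a $1/L$-cocoercive operator $A:\mathbb R^3\to\mathbb R^3$, and $x_1\in C$ such that $\inf_n\operatorname{dist}(x_n,\mathrm{SOL})>0$ for all admissible sequences with*

$$\alpha_{n+1}\le\Big(\frac{s-1}{144s^2}\Big)^2\beta_n\quad\forall n. \tag{18}$$

*Proof.* *Step 1: The problem.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put

$$\rho:=\frac{s-1}{6s},\qquad\varepsilon:=\frac\rho{12s^2},\qquad\delta:=s^2\varepsilon^2,\qquad G:=\frac2\varepsilon,\qquad m:=1-3\rho+\varepsilon .$$

Then $\frac12<m\le1-2\rho$, and (18) reads $\alpha_{n+1}\le\delta\beta_n/4$. Let

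$$C:=\{(\xi,h):0\le h\le1,\ |\xi|\le\rho+(1-\rho)h\},\qquad x_1:=(1,1).$$

We define $A$ on two horizontal discs. For $|\xi|\le1$, put

$$A(\xi,1):=\big((1-i\rho)\xi,\ G(m+12)\big),\qquad A\big(s\rho(i-6)\xi,\ 1-s\big):=G\big(-(1+3i)\xi,\ m\big).$$

Consider the quotient $\|Ax-Ax'\|^2/\langle Ax-Ax',x-x'\rangle$ for distinct points. It equals $1+\rho^2$ on the upper disc and $10G/(3s\rho)$ on the lower disc.

Now let $x$ lie on the upper disc and $x'$ on the lower one. The vertical components of $x-x'$ and $Ax-Ax'$ are $s$ and $12G$. Their horizontal components have lengths at most $2s$ and $4G$. Hence the denominator is at least $4Gs$, and the quotient is at most $40G/s$.

All three bounds are at most $7G/(s\rho)=L$. By Lemma 2.2 (c), $A$ extends to a $1/L$-cocoercive operator on $\mathbb R^3$. Since $C$ is compact, $\mathrm{SOL}\neq\emptyset$.

For $w=(\xi,1)$ with $|\xi|\le1$, we have

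$$P_C(w-Aw)=(i\rho\xi,0),\qquad r=((1-i\rho)\xi,1).$$

Thus the top face of $C$ has positive distance from SOL. It suffices to show that the iterates never leave this face.

*Step 2: One iteration.* Let $w=(\xi,1)$ with $1-\delta\le|\xi|\le1$. The first trial point is $w-sr=(s\rho(i-6)\xi,1-s)$. The value $g$ of $A$ at this point satisfies

$$\frac{\langle g,r\rangle}G=\varepsilon+(1-|\xi|^2)(1-3\rho)\in[\varepsilon,2\varepsilon],\qquad\frac{\|g\|^2}{G^2}=10|\xi|^2+m^2\in[10,11].$$

Since $\langle g,r\rangle\ge2\ge\frac12\|r\|^2$, the trial point is accepted. Moreover, $\Lambda:=\lambda G\in[s\varepsilon/11,s\varepsilon/5]$ and

$$w-\lambda g=\big((1+\Lambda+3i\Lambda)\xi,\ 1-\Lambda m\big).$$

Write the first component as $(1+k)\zeta$ with $k>-1$ and $|\zeta|=1$. We have $\delta\le\rho s\varepsilon/12\le\frac{11}{12}\rho\Lambda$ and $1+\Lambda\le\frac{12}{11}$. Hence

$$k\ge\Lambda-\delta(1+\Lambda)\ge(1-\rho)\Lambda,\qquad(1-\rho)k\ge(1-2\rho)\Lambda\ge m\Lambda .$$

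For every $(\xi',h)\in C$, it follows that

$$\big\langle(k\zeta,-\Lambda m),(\xi'-\zeta,h-1)\big\rangle\le(1-h)\big(\Lambda m-(1-\rho)k\big)\le0 .$$

By (4), $v=(\zeta,1)$. The angle between $\zeta$ and $\xi$ is at most $3\Lambda$, so its cosine is at least $1-\frac92\Lambda^2\ge1-\delta/2$.

*Step 3: Induction.* Suppose that $w_n$ has the form required in Step 2, as $w_1=x_1$ does. Then $x_{n+1}$ lies in the top face, and its horizontal component has modulus at least

$$(1-\beta_n)(1-\delta)+\beta_n(1-\delta/2)=1-\delta+\beta_n\delta/2 .$$

The point $w_{n+1}$ also lies in the top face, and $\|w_{n+1}-x_{n+1}\|\le2\alpha_{n+1}\le\beta_n\delta/2$. So $w_{n+1}$ again has the required form. $\square$

We can now determine the order of the threshold $L^*(s)$ defined in the introduction.

**Theorem 5.3.** *There is an absolute constant $c^*$ such that (3) holds for all $\gamma,\sigma\in(0,1)$ and all $s>1$.*

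*Proof.* Let $L\le\sigma\sqrt s/(45(s-1)^2)$. If $s\le3/2$, then $L(s-1)^2<\sigma/2\le\sigma(2-s)$. If $s\ge3/2$, then $s/(s-1)\le3$, and therefore $s^{3/2}L\le1/5$. Theorem 4.3 gives the lower bound.

For the upper bound, note that a counterexample for one value of $L$ is a counterexample for every larger value. Take $c_0,s_0$ from Proposition 5.1 with $\beta=1/2$ and $\alpha_n=1/(n+1)$. For $s\ge s_0$,

$$L^*(s)\le c_0s^{-3/2}\le c_0\frac{\sqrt s}{(s-1)^2}.$$

For $s\le s_0$, apply Proposition 5.2 with $\beta_n=1/2$ and with $\alpha_n$ a sufficiently small multiple of $1/n$. This gives $L^*(s)\le6048\,s_0^{5/2}\sqrt s/(s-1)^2$. $\square$

Our last example shows that there is no positive threshold for operators that are only monotone and Lipschitz continuous. Its hypotheses hold for the standard choice $\alpha_n=1/(n+1)$, $\beta_n\equiv\beta$.

**Proposition 5.4.** *Let $s>1$ and $L>0$. Let the admissible sequences satisfy $\beta:=\inf_n\beta_n>0$ and $1/\alpha_{n+1}\le1+1/\alpha_n$ for all $n$. Put*

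$$C:=\mathbb R\times[0,\infty),\qquad A(\xi,h):=L(-h,\xi),\qquad x_1:=(\delta,1).$$

*Then, for all sufficiently small $\delta>0$, we have $x_n\to(0,0)$, whereas $P_{\mathrm{SOL}}x_1=(\delta,0)$.*

*Proof.* The solution set is $[0,\infty)\times\{0\}$. Since $A$ is skew-symmetric, $\langle A(w-sr),r\rangle=\langle Aw,r\rangle\ge\|r\|^2$, so $\eta=s$. For $w=(\xi,h)$ with $\xi\ge0$ and $h>0$, we have

$$y=\big(\xi+sLh,\ h-s\min\{h,L\xi\}\big).$$

Because $g\perp y$, the point $u:=w-\lambda g$ is the orthogonal projection of $w$ onto $\mathbb Ry$. Thus the map $T:w\mapsto v=P_Cu$ is continuous and positively homogeneous on this region, and $\|Tw\|\le\|w\|$.

Put $q:=1/(1+s^2L^2)$. If $L\xi\le h$, then $u=qy$. If $L\xi>h$, then $\langle w,y\rangle=\xi^2+sL\xi h-(s-1)h^2>0$, so $u$ is a positive multiple of $y=(\xi+sLh,(1-s)h)$. In this second case, the first coordinate of $g$ is $L(s-1)h>0$. Writing $Tw=(\xi',h')$, we conclude that

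$$\xi'\ge0,\qquad0\le h'\le qh,\qquad\text{and}\quad\xi'<\xi\ \text{ whenever }L\xi>h. \tag{19}$$

The rescaled points $W_n:=w_n/\alpha_n$ satisfy

$$W_{n+1}=\kappa_n\big((1-\beta_n)W_n+\beta_nTW_n\big)+x_1,\qquad\kappa_n:=\alpha_n\Big(\frac1{\alpha_{n+1}}-1\Big)\in(0,1].$$

Let $K:=\max\{1/\alpha_1,\,1/(\beta(1-q))\}$ and $R:=K(1+1/L)$. By (19) and compactness, there is $\varepsilon>0$ with $\xi-\xi'\ge\varepsilon$ on $[R,R+1]\times[1,K]$. Let $0<\delta\le\min\{1,\beta\varepsilon\}$.

We claim that all $W_n$ lie in $[0,R+1]\times[1,K]$. This holds for $W_1=x_1/\alpha_1$. Suppose it holds for $W_n=(\xi,h)$. The second coordinate of $W_{n+1}$ lies between $1$ and $(1-\beta(1-q))K+1\le K$. Its first coordinate is nonnegative, and we bound it from above in two cases.

If $\xi\le R$, then $\xi'\le R$. This follows from (19) when $L\xi>h$, and from $\xi'\le\xi+h\le R$ otherwise. The first coordinate of $W_{n+1}$ is then at most $R+\delta$. If $\xi\ge R$, it is at most $\xi-\beta\varepsilon+\delta\le R+1$. This proves the claim.

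The method never stops, since $w_n$ has a positive second coordinate. Finally, $\|x_{n+1}\|\le\|w_n\|=O(\alpha_n)\to0$. $\square$

## 6 Final Remarks

The conclusion of [9, Thm. 4.3] fails for every $s>1$ unless further assumptions are made. For cocoercive operators on the whole space, the required restriction is given, up to constants, by (3). If no such information is available, one can scale the operator by a large constant and start the search at $\eta=1$. All trial points are then feasible, and the analysis of [9] applies.

The threshold (3) is a worst case over operators and admissible sequences. We have not determined it separately for sequences with $\beta_n\to0$ when $s$ is large, nor for gradient operators when $s$ is close to one. It also remains open whether, for monotone Lipschitz operators and small $sL$, the iterates always converge to some solution.
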